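\documentclass[12pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,bm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\Tr}{Tr}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\bD}{\bm{D}}
\newcommand{\eps}{\varepsilon}
\newcommand{\kb}[2]{|#1\rangle\!\langle #2|}
\allowdisplaybreaks

\begin{document}

\title{Contraction of All Convex Divergences under Private Quantum Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A classical locally private mechanism discards its input with some probability, and so it contracts every jointly convex divergence. A private quantum channel need not have such a decomposition. We ask whether it nevertheless contracts every jointly convex generalized divergence, and we prove that it does, uniformly in the dimension. Under $\eps$-quantum local differential privacy (QLDP), the largest contraction coefficient of such a divergence equals $\tanh(\eps/2)$ for $\eps\le\ln2$ and is $1-\Theta(e^{-\eps})$ in general. The proof rests on a fact about entanglement: every bipartite state of operator Schmidt rank three has a separable component whose weight is at least an absolute constant. Next, we show that the privatized contraction coefficient is exactly $\tanh^2(\eps/2)$ for the quantum relative entropy, the squared Bures distance, and all Petz and maximal $f$-divergences with operator convex $f$, and we apply this to private hypothesis testing. Finally, we show that universal contraction is special to pairs of states. We exhibit a jointly convex divergence of three states whose coefficient is exactly $\min\{1,4\sinh^2(\eps/2)\}$, which reaches one at $\eps\approx0.962$.
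\end{abstract}

\tableofcontents

\section{Introduction}

Under local differential privacy (LDP), each data holder randomizes a sample before releasing it. The statistical price of this step is usually measured by how much it shrinks a divergence \cite{DJW}. For $\eps>0$, put
\begin{equation}
t:=\tanh(\eps/2)=\frac{e^\eps-1}{e^\eps+1}.
\end{equation}
The largest contraction coefficient of an $\eps$-LDP mechanism is $t$ for the total-variation distance \cite{KOV}, and it is $t^2$ for the Kullback--Leibler, chi-square, and squared Hellinger divergences \cite{AZ}.

Classically, the fact that some contraction occurs has nothing to do with the choice of divergence. An $\eps$-LDP mechanism $M$ can be written as
\begin{equation}\label{eq:doeblin}
M=(1-e^{-\eps})M'+e^{-\eps}R,
\end{equation}
where $M'$ is a mechanism and $R$ ignores its input. Hence every jointly convex divergence, of any number of distributions, is multiplied by at most $1-e^{-\eps}$. For two distributions the factor improves to $t$. This follows from Blackwell's theorem \cite{Bla}, because no $f$-divergence has a larger contraction coefficient than total variation \cite{CKZ}.

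Quantum local differential privacy (QLDP) extends the model to quantum channels \cite{HRF}. Nuradha and Wilde \cite{NW} defined a privatized contraction coefficient $\eta^\eps_{\bD}$ for an arbitrary generalized divergence $\bD$. They proved that it equals $t$ for the trace distance, and they deduced the upper bound $t$ for the $f$-divergences of \cite{HT}, which include the relative entropy. Related bounds appear in \cite{CHR}, and sharper inequalities for hockey-stick divergences were obtained in \cite{NGH,DWH}. The exact coefficients of the relative entropy and the Bures distance were posed as problems in \cite{NW}.

These works treat particular divergences, and there is an obstacle to treating all of them together: the decomposition \eqref{eq:doeblin} fails for quantum channels. For every $\eps>0$, some $\eps$-QLDP channel has no input-independent component at all (Remark~\ref{rem:doeblin}). This suggests the following question. \emph{Does privacy force every jointly convex quantum divergence to contract, or is there some kind of distinguishability that a private quantum channel can retain in full?}

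\subsection{Contributions}

First, we show that every jointly convex generalized divergence of two states contracts. If $\eta^\eps_*$ denotes the supremum of their privatized contraction coefficients, then
\begin{equation}
\eta^\eps_*=t\quad(\eps\le\ln2),\qquad\qquad c\,e^{-\eps}\le1-\eta^\eps_*\le2e^{-\eps}\quad(\eps>0),
\end{equation}
where $c>0$ is an absolute constant (Theorem~\ref{thm:main}). The reason is that \eqref{eq:doeblin} can be recovered one pair of states at a time. For divergences that are also monotone under positive maps, the sharp bound $t$ holds for every $\eps$. The main tool for the general case is Theorem~\ref{thm:sep}, which gives a dimension-free lower bound on the separable weight of a state of operator Schmidt rank three.

Second, we characterize $\eps$-QLDP by an operator Schwarz inequality (Lemma~\ref{lem:schwarz}). We then show that $t^2$ is the exact coefficient of the relative entropy, of all Petz and maximal $f$-divergences with operator convex $f$, and of the squared Bures distance (Theorems~\ref{thm:f} and~\ref{thm:bures}). This settles the two problems from \cite{NW} mentioned above. Consequences for hypothesis testing are given in Corollary~\ref{cor:testing}.

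Lastly, we show that the answer changes for three states. A faithful, jointly convex divergence built from the right logarithmic derivative has coefficient $\min\{1,4\sinh^2(\eps/2)\}$ (Theorem~\ref{thm:three}). It therefore obeys no strong data-processing inequality once $\eps\ge2\ln\frac{1+\sqrt5}{2}$. By \eqref{eq:doeblin}, this cannot happen classically.

\textit{Note on related work}: The closest general results concern quantum Doeblin coefficients \cite{Hir,GHNW}. They compare the whole channel with an erasure channel, and a comparison in the completely positive order is needed to cover every convex divergence. Our Theorem~\ref{thm:doeblin} needs only a lower bound on the output states. Its duality step is the randomization criterion for quantum experiments \cite{Mat10}. States of operator Schmidt rank two are separable, as are those of rank three on $\mathbb C^2\otimes\mathbb C^n$, whereas rank three permits entanglement in larger dimensions; see \cite{Car,DDN,VM} and the references therein. We know of no earlier dimension-free bound on the separable weight in that case.

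\subsection{Organization}

Section~\ref{sec:bg} fixes notation. Section~\ref{sec:univ} proves universal contraction, with the proof of Theorem~\ref{thm:sep} deferred to the Appendix. Section~\ref{sec:exact} computes exact coefficients, and Section~\ref{sec:app} applies them. Section~\ref{sec:limits} treats three states and approximate privacy. Section~\ref{sec:end} lists what remains open.

\section{Notation and Background}\label{sec:bg}

\subsection{Notation}

All Hilbert spaces are finite dimensional. A channel is a completely positive, trace-preserving map. We write $\langle X,Y\rangle=\Tr[X^\dagger Y]$, with norm $\|\cdot\|_2$, and $\cN^\dagger$ for the adjoint of a map $\cN$. The Choi operator $J_\cN=\sum_{i,j}\kb ij\otimes\cN(\kb ij)$ satisfies $\Tr[J_\cN(X^T\otimes Y)]=\Tr[Y\cN(X)]$. A bipartite operator is \emph{separable} if it is a sum of tensor products of positive semi-definite (PSD) operators. A Hermitian bipartite operator has \emph{operator Schmidt rank} at most $k$ if it is a sum of $k$ tensor products of Hermitian operators.

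\subsection{Quantum Divergences}

\begin{definition}[Convex Divergence]
A convex divergence assigns a value $\bD(\rho\|\sigma)\in[0,\infty]$ to each pair of states on a common space. It does not increase under channels, it is jointly convex, and it vanishes when $\rho=\sigma$. Convex divergences of three states are defined in the same way.
\end{definition}

Some condition beyond data processing is necessary for our question, since an injective channel leaves the indicator of $\rho\ne\sigma$ unchanged.

We use the trace distance $T(\rho,\sigma)=\frac12\|\rho-\sigma\|_1$, the fidelity $F(\rho,\sigma)=\|\sqrt\rho\sqrt\sigma\|_1^2$, and the squared Bures distance $d_B^2=2(1-\sqrt F)$. For an operator convex $f$ on $(0,\infty)$ with $f(1)=0$, the Petz and maximal $f$-divergences of invertible states are
\begin{equation}
D_f(\rho\|\sigma)=\langle\sigma^{1/2},f(L_\rho R_\sigma^{-1})\sigma^{1/2}\rangle,\qquad
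\widehat D_f(\rho\|\sigma)=\Tr[\sigma f(\sigma^{-1/2}\rho\sigma^{-1/2})],
\end{equation}
where $L$ and $R$ denote left and right multiplication. For singular states one takes the limit along $(\rho+sI,\sigma+sI)$ as $s\downarrow0$ \cite{HM}. The choice $f(x)=x\ln x$ gives the quantum relative entropy $D$ and the Belavkin--Staszewski relative entropy, respectively.

Every such $f$ has a representation \cite{LR}
\begin{equation}
f(x)=f'(1)(x-1)+b(x-1)^2+\int_{[0,\infty)}\frac{(x-1)^2}{x+s}\,d\mu(s),
\end{equation}
with $b\ge0$ and a positive measure $\mu$. For $P>0$ and $Q\ge0$, define
\begin{equation}\label{eq:gamma}
\gamma(\Delta;P,Q):=\langle\Delta,(L_P+R_Q)^{-1}\Delta\rangle
=\max_X\left\{2\operatorname{Re}\langle X,\Delta\rangle-\Tr[X^\dagger PX]-\Tr[XQX^\dagger]\right\}.
\end{equation}
Substituting the representation of $f$ and writing $\Delta=\rho-\sigma$ gives
\begin{align}
D_f(\rho\|\sigma)&=b\,\gamma(\Delta;\sigma,0)+\int\gamma(\Delta;\rho,s\sigma)\,d\mu(s),\label{eq:rep1}\\
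\widehat D_f(\rho\|\sigma)&=b\,\gamma(\Delta;\sigma,0)+\int\gamma(\Delta;\rho+s\sigma,0)\,d\mu(s).\label{eq:rep2}
\end{align}

\subsection{Privacy Model}

\begin{definition}[Quantum Local Differential Privacy \cite{HRF}]
A channel $\cA$ is $(\eps,\delta)$-QLDP if $\Tr[M\cA(\rho)]\le e^\eps\Tr[M\cA(\sigma)]+\delta$ for all states $\rho,\sigma$ and all $0\le M\le I$. We write $\cB^\eps$ for the set of $(\eps,0)$-QLDP channels, with arbitrary input and output dimensions.
\end{definition}

Thus $\cA\in\cB^\eps$ if and only if $\cA(\rho)\le e^\eps\cA(\sigma)$ for all states. All outputs then have the same support, which we take to be the output space whenever inverses occur. An equivalent condition is that
\begin{equation}\label{eq:spectral}
\lambda_{\max}(\cA^\dagger(\Lambda))\le e^\eps\lambda_{\min}(\cA^\dagger(\Lambda))\qquad\text{for all }\Lambda\ge0,
\end{equation}
and it suffices to check rank-one $\Lambda$. Following \cite{NW}, we set
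\begin{equation}
\eta^\eps_{\bD}:=\sup_{\substack{\cA\in\cB^\eps\\0<\bD(\rho\|\sigma)<\infty}}\frac{\bD(\cA(\rho)\|\cA(\sigma))}{\bD(\rho\|\sigma)}.
\end{equation}
We define the \emph{universal privatized contraction coefficient} $\eta^\eps_*$ as the supremum of $\eta^\eps_{\bD}$ over all convex divergences of two states. Since $\eta^\eps_T=t$ \cite[Theorem~2]{NW}, we have $\eta_*^\eps\ge t$.

\section{Universal Contraction under Quantum Privacy Constraints}\label{sec:univ}

In this section, we bound all convex divergences simultaneously by means of the following substitute for \eqref{eq:doeblin}.

\begin{definition}[Erasure Simulation]
A channel $\cN$ has a \emph{$\lambda$-simulation} on the pair $(\rho,\sigma)$ if there are a channel $\Phi$ and a state $\omega$ such that
\begin{equation}\label{eq:sim}
\cN(\rho)=\lambda\Phi(\rho)+(1-\lambda)\omega,\qquad\cN(\sigma)=\lambda\Phi(\sigma)+(1-\lambda)\omega.
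\end{equation}
\end{definition}

The simulator knows the pair but not which of the two states it holds, and it consults its sample only with probability $\lambda$. For every convex divergence, \eqref{eq:sim} implies
\begin{equation}\label{eq:simcontract}
\bD(\cN(\rho)\|\cN(\sigma))\le\lambda\bD(\Phi(\rho)\|\Phi(\sigma))\le\lambda\bD(\rho\|\sigma).
\end{equation}

\subsection{Simulation with the Optimal Erasure Probability}

\begin{proposition}[Sharp Simulations]\label{prop:sharp}
Let $\cA\in\cB^\eps$, and let $\rho$ and $\sigma$ be states.
\begin{enumerate}
\item For every $\eps>0$, \eqref{eq:sim} holds for $\cA$ with $\lambda=t$ and a positive, trace-preserving map $\Phi$.
\item If $\eps\le\ln2$, then $\cA$ has a $t$-simulation on $(\rho,\sigma)$.
\end{enumerate}
\end{proposition}

\begin{IEEEproof}
We may assume that $\Delta:=\rho-\sigma\ne0$. Write $\Delta=T(\rho,\sigma)(\tau_+-\tau_-)$ with orthogonal states $\tau_\pm$, and let $\Pi$ project onto the support of $\tau_+$.

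\underline{Positive maps:} The channel $\cF(X)=\Tr[\Pi X]\tau_-+\Tr[(I-\Pi)X]\tau_+$ satisfies $\cF(\Delta)=-\Delta$. By privacy, the trace-preserving map
\begin{equation}
\Phi=\frac{e^\eps\cA-\cA\circ\cF}{e^\eps-1}
\end{equation}
is positive. Moreover, $\cA-t\Phi=(1-t)\cdot\frac12(\cA+\cA\circ\cF)$. The channel $\frac12(\cA+\cA\circ\cF)$ annihilates $\Delta$, so it maps $\rho$ and $\sigma$ to the same state $\omega$.

\underline{Channels:} Put $\omega_\pm=\cA(\tau_\pm)$. By privacy, $\nu_\pm=(e^\eps\omega_\pm-\omega_\mp)/(e^\eps-1)$ are states. Define the channel
\begin{equation}
\Phi(X)=\Tr[\Pi X]\nu_++\Tr[(I-\Pi)X]\nu_-.
\end{equation}
Since $t(\nu_+-\nu_-)=\omega_+-\omega_-$, we have $t\Phi(\Delta)=\cA(\Delta)$. Two further uses of privacy give
\begin{equation}
t\nu_\pm\le\frac{e^\eps-e^{-\eps}}{e^\eps+1}\,\omega_\pm=(1-e^{-\eps})\omega_\pm\le(e^\eps-1)\cA(\sigma)\le\cA(\sigma),
\end{equation}
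where the last step uses $\eps\le\ln2$. Hence $\cA(\rho)-t\Phi(\rho)=\cA(\sigma)-t\Phi(\sigma)$ is PSD and has trace $1-t$.
\end{IEEEproof}

\medskip
The first part covers the divergences that are monotone under positive maps, which include many of the familiar ones. It does not provide a physical simulation, and it does not cover all convex divergences. Indeed, positive maps convert pairs of states in ways that channels cannot; see \cite{vLW} on both points.

\subsection{Simulation at Every Privacy Level}

The separable weight of a state $W$ is the largest trace of a separable operator $S\le W$ \cite{LS}. It is zero for a Bell state, which has operator Schmidt rank four. At rank three it is bounded away from zero.

\begin{theorem}[Separable Weight at Operator Schmidt Rank Three]\label{thm:sep}
There is an absolute constant $c>0$ with the following property. For every PSD bipartite operator $W$ of operator Schmidt rank at most three, there is a separable $S\le W$ with $\Tr[S]\ge c\Tr[W]$.
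\end{theorem}

\begin{IEEEproof}
See the Appendix, where we obtain the unoptimized value $c=10^{-12}$.
\end{IEEEproof}

\begin{theorem}[Simulation from a Common Output Component]\label{thm:doeblin}
Let $\cN$ be a channel, $\omega_0$ a state, and $\kappa\in(0,1]$. If $\cN(\tau)\ge\kappa\omega_0$ for every state $\tau$, then $\cN$ has a $(1-c\kappa)$-simulation on every pair of states.
\end{theorem}

\begin{IEEEproof}
Fix $\rho$ and $\sigma$, and put $\Delta=\rho-\sigma$ and $\lambda=1-c\kappa$. As $\Phi$ and $\omega$ vary, the pairs $(\lambda\Phi(\Delta),\lambda\Phi(\sigma)+(1-\lambda)\omega)$ form a compact convex set. Suppose that $(\cN(\Delta),\cN(\sigma))$ lies outside it. Then there are Hermitian $X$ and $H$ such that
\begin{equation}\label{eq:separation}
g(\cN)>\lambda v-(1-\lambda)\lambda_{\min}(H),
\end{equation}
where
\begin{equation}\label{eq:value}
g(\Phi):=\Tr[X\Phi(\Delta)]-\Tr[H\Phi(\sigma)],\qquad v:=\max_{\Phi\text{ channel}}g(\Phi).
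\end{equation}
Adding a multiple of $I$ to $H$ changes both sides of \eqref{eq:separation} equally, so we may take $\lambda_{\min}(H)=0$.

The maximization in \eqref{eq:value} is a semi-definite program in $J_\Phi$. Its dual is to minimize $\Tr[Z]$ over Hermitian $Z$ subject to
\begin{equation}\label{eq:W}
W:=Z\otimes I+\sigma^T\otimes H-\Delta^T\otimes X\ge0.
\end{equation}
Both programs are strictly feasible, so we can choose a feasible $Z$ with $\Tr[Z]=v$. Then
\begin{equation}
\Tr[J_\cN W]=v-g(\cN),\qquad\Tr[(I\otimes\omega_0)W]=v+\Tr[H\omega_0]\ge v,
\end{equation}
where the second equality uses $\Tr[\Delta]=0$.

The operator $W$ has operator Schmidt rank at most three. If $\omega_0$ is invertible, apply Theorem~\ref{thm:sep} to $(I\otimes\omega_0^{1/2})W(I\otimes\omega_0^{1/2})$ and undo the conjugation. This gives a separable $S\le W$ with
\begin{equation}
\Tr[(I\otimes\omega_0)S]\ge c\Tr[(I\otimes\omega_0)W].
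\end{equation}
For singular $\omega_0$, use $\omega_0+sI$ and let $s\downarrow0$; the separable operators below $W$ form a compact set.

For PSD $P$ and $Q$, the hypothesis gives $\Tr[J_\cN(P\otimes Q)]\ge\kappa\Tr[P]\Tr[\omega_0Q]$. Therefore
\begin{equation}
v-g(\cN)=\Tr[J_\cN W]\ge\Tr[J_\cN S]\ge\kappa\Tr[(I\otimes\omega_0)S]\ge c\kappa v,
\end{equation}
where the first inequality uses complete positivity and the second uses separability of $S$. Thus $g(\cN)\le\lambda v$, contradicting \eqref{eq:separation}.
\end{IEEEproof}

\begin{theorem}[Universal Privatized Contraction Coefficient]\label{thm:main}
For every $\eps>0$,
\begin{equation}
\tanh(\eps/2)\le\eta^\eps_*\le1-c\,e^{-\eps}.
\end{equation}
If $\eps\le\ln2$, then $\eta^\eps_*=\tanh(\eps/2)$. Furthermore, $\eta^\eps_{\bD}\le\tanh(\eps/2)$ for every $\eps>0$ and every convex divergence $\bD$ that is monotone under positive, trace-preserving maps.
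\end{theorem}

\begin{IEEEproof}
The trace distance gives the lower bound. A channel $\cA\in\cB^\eps$ satisfies the hypothesis of Theorem~\ref{thm:doeblin} with $\kappa=e^{-\eps}$ and $\omega_0$ any of its outputs. The upper bounds now follow from \eqref{eq:simcontract}, Theorem~\ref{thm:doeblin}, and Proposition~\ref{prop:sharp}.
\end{IEEEproof}

\begin{remark}[Operational Meaning]
For fixed $X$ and $H$ with $\lambda_{\min}(H)=0$, the value $v$ in \eqref{eq:value} is itself a convex divergence of $(\rho,\sigma)$. The separation argument therefore shows that $\eta^\eps_*$ is exactly the least $\lambda$ for which every $\eps$-QLDP channel has a $\lambda$-simulation on every pair. In any task with two hypotheses, even one with a quantum output, $n$ privatized samples can be reproduced exactly from a $\mathrm{Binomial}(n,\eta_*^\eps)$ number of original samples.
\end{remark}

\begin{remark}[The Simulation Must Depend on the Pair]\label{rem:doeblin}
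Consider $\cA(X)=(d\Tr[X]I-X)/(d^2-1)$ on $\mathbb C^d$. Its output eigenvalues lie between $(d-1)/(d^2-1)$ and $d/(d^2-1)$, so it is $\ln\frac d{d-1}$-QLDP. Its Choi operator is PSD and annihilates $|\Omega\rangle=\sum_i|ii\rangle$. On the other hand, $\langle\Omega|I\otimes\omega|\Omega\rangle=1$ for every state $\omega$. Hence no single $\Phi$ and $\omega$ satisfy \eqref{eq:sim} for all inputs with $\lambda<1$.
\end{remark}

\section{Exact Privatized Contraction Coefficients}\label{sec:exact}

In this section, we show that many smooth divergences contract by the smaller factor $t^2$. The first lemma strengthens, for private channels, Choi's Schwarz inequality for positive maps \cite{Choi}. Its proof combines the usual reduction to commuting operators with the observation of \cite{KOV} that two private outputs are a post-processing of randomized response.

\begin{lemma}[Private Schwarz Inequality]\label{lem:schwarz}
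A channel $\cA$ belongs to $\cB^\eps$ if and only if, for all $P,Q$ and all traceless Hermitian $\Delta$,
\begin{equation}\label{eq:schwarz}
\begin{pmatrix}P&\Delta\\\Delta&Q\end{pmatrix}\ge0\quad\Longrightarrow\quad
\begin{pmatrix}t\cA(P)&\cA(\Delta)\\\cA(\Delta)&t\cA(Q)\end{pmatrix}\ge0.
\end{equation}
\end{lemma}

\begin{IEEEproof}
Suppose that \eqref{eq:schwarz} holds. Taking $P=Q=\rho+\sigma$ and $\Delta=\rho-\sigma$ gives $\cA(\rho-\sigma)\le t\cA(\rho+\sigma)$, which rearranges to $\cA(\rho)\le e^\eps\cA(\sigma)$.

Conversely, let $\cA\in\cB^\eps$. We may assume that $\Delta\neq0$ and, by continuity, that $P>0$. Diagonalize $P^{-1/2}\Delta P^{-1/2}=\sum_ix_i\kb ii$, and write $P^{1/2}\kb iiP^{1/2}=p_i\tau_i$ with $p_i>0$ and states $\tau_i$. Then
\begin{equation}
P=\sum_ip_i\tau_i,\qquad\Delta=\sum_ip_ix_i\tau_i,\qquad Q\ge\Delta P^{-1}\Delta=\sum_ip_ix_i^2\tau_i.
\end{equation}
Because $\Delta$ is traceless, $m:=\sum_{x_i>0}p_ix_i=\sum_{x_j<0}p_j|x_j|$. With $\omega_i=\cA(\tau_i)$, the second matrix in \eqref{eq:schwarz} is therefore at least
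\begin{equation}
\sum_{i,j:\,x_i>0>x_j}\frac{p_ix_i\,p_j|x_j|}{m}
\begin{pmatrix}t(\omega_i/x_i+\omega_j/|x_j|)&\omega_i-\omega_j\\\omega_i-\omega_j&t(x_i\omega_i+|x_j|\omega_j)\end{pmatrix}.
\end{equation}
Fix one term, and put $a=x_i$ and $b=|x_j|$. By privacy, the operators $N=(e^\eps\omega_i-\omega_j)/(e^{2\eps}-1)$ and $N'=(e^\eps\omega_j-\omega_i)/(e^{2\eps}-1)$ are PSD. They satisfy $\omega_i=e^\eps N+N'$ and $\omega_j=N+e^\eps N'$, so the block matrix in this term equals
\begin{equation}
\begin{pmatrix}t(e^\eps/a+1/b)&e^\eps-1\\e^\eps-1&t(e^\eps a+b)\end{pmatrix}\otimes N+
\begin{pmatrix}t(1/a+e^\eps/b)&1-e^\eps\\1-e^\eps&t(a+e^\eps b)\end{pmatrix}\otimes N'.
\end{equation}
By the Cauchy--Schwarz inequality, the diagonal entries of each scalar matrix have product at least $t^2(e^\eps+1)^2=(e^\eps-1)^2$. Both matrices are thus PSD.
\end{IEEEproof}

\begin{proposition}[Contraction of Quadratic Forms]\label{prop:gamma}
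For $\cA\in\cB^\eps$, $P>0$, $Q\ge0$, and traceless Hermitian $\Delta$,
\begin{equation}
\gamma(\cA(\Delta);\cA(P),\cA(Q))\le t^2\gamma(\Delta;P,Q).
\end{equation}
\end{proposition}

\begin{IEEEproof}
Let $Y$ solve $PY+YQ=\Delta$, and put $Z_1=Y^\dagger PY$ and $Z_2=YQY^\dagger$. Then $\gamma(\Delta;P,Q)=\Tr[Z_1+Z_2]$. For every $x\ge0$,
\begin{equation}
\begin{pmatrix}Z_1+x^2Q&x\Delta\\x\Delta&Z_2+x^2P\end{pmatrix}
=\begin{pmatrix}Y^\dagger\\xI\end{pmatrix}P\begin{pmatrix}Y&xI\end{pmatrix}
+\begin{pmatrix}xI\\Y\end{pmatrix}Q\begin{pmatrix}xI&Y^\dagger\end{pmatrix}\ge0.
\end{equation}
Let $X=\sum_jx_j\kb{u_j}{v_j}$ be a singular value decomposition of an operator on the output space, with complete orthonormal bases $\{u_j\}$ and $\{v_j\}$. Apply Lemma~\ref{lem:schwarz} with $x=x_j$, and evaluate the result on the vector $(v_j,-u_j)$:
\begin{equation}
2x_j\operatorname{Re}\langle u_j|\cA(\Delta)|v_j\rangle\le t\langle v_j|\cA(Z_1+x_j^2Q)|v_j\rangle+t\langle u_j|\cA(Z_2+x_j^2P)|u_j\rangle.
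\end{equation}
Summing over $j$ and using trace preservation gives
\begin{equation}
2\operatorname{Re}\langle X,\cA(\Delta)\rangle\le t\left(\gamma(\Delta;P,Q)+\Tr[X^\dagger\cA(P)X]+\Tr[X\cA(Q)X^\dagger]\right).
\end{equation}
Replace $X$ by $X/t$, multiply by $t$, and apply \eqref{eq:gamma}.
\end{IEEEproof}

\begin{theorem}[Privatized Contraction Coefficients of $f$-Divergences]\label{thm:f}
Let $f$ be operator convex on $(0,\infty)$ and not affine, with $f(1)=0$. For every $\eps>0$,
\begin{equation}
\eta^\eps_{D_f}=\eta^\eps_{\widehat D_f}=\tanh^2(\eps/2).
\end{equation}
In particular, this is the privatized contraction coefficient of the quantum relative entropy.
\end{theorem}

\begin{IEEEproof}
\underline{Converse:} For invertible states, apply Proposition~\ref{prop:gamma} to each term of \eqref{eq:rep1} and \eqref{eq:rep2}. Singular states follow by taking the defining limit. The output divergence is continuous along this limit because all outputs have the same support.

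\underline{Achievability:} We use the classical example \cite{AZ}. Let $\rho=\operatorname{diag}(1+x,1-x)/2$ and $\sigma=I/2$. Let $\cA$ measure in this basis and flip the outcome with probability $1/(e^\eps+1)$. This channel lies in $\cB^\eps$ and replaces $x$ by $tx$. Both divergences equal $\frac12f''(1)x^2+o(x^2)$, and $f''(1)=2b+2\int(1+s)^{-1}d\mu(s)>0$. The ratio therefore tends to $t^2$ as $x\to0$.
\end{IEEEproof}

\medskip
For the Bures distance we use Wielandt's inequality \cite[Section~7.4]{HJ}. It states that if $M>0$ satisfies $\lambda_{\max}(M)\le e^\eps\lambda_{\min}(M)$, then $|\langle u,Mv\rangle|^2\le t^2\langle u,Mu\rangle\langle v,Mv\rangle$ for all orthogonal $u$ and $v$.

\begin{theorem}[Privatized Contraction Coefficient of the Bures Distance]\label{thm:bures}
For all $\cA\in\cB^\eps$ and all states $\rho,\sigma$,
\begin{equation}\label{eq:fid}
F(\cA(\rho),\cA(\sigma))\ge1-t^2+t^2F(\rho,\sigma).
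\end{equation}
Equality is attained for every value of $F(\rho,\sigma)$. Moreover, $\eta^\eps_{d_B^2}=\tanh^2(\eps/2)$.
\end{theorem}

\begin{IEEEproof}
\underline{Converse:} Write $F=F(\rho,\sigma)$. By Uhlmann's theorem \cite[Chapter~3]{Wat}, $\rho=G_0G_0^\dagger$ and $\sigma=G_1G_1^\dagger$ with $\langle G_0,G_1\rangle=\sqrt F$. The operators $U=(G_0+G_1)/2$ and $V=(G_0-G_1)/2$ satisfy
\begin{equation}
\langle U,V\rangle=0,\qquad\|U\|_2^2+\|V\|_2^2=1,\qquad\|U\|_2^2-\|V\|_2^2=\sqrt F.
\end{equation}
Choose a measurement $\{\Lambda_y\}$ that attains the fidelity of the two outputs \cite[Chapter~3]{Wat}, and let $M_y=\cA^\dagger(\Lambda_y)$. Put $a_y=\langle U,M_yU\rangle$, $b_y=\langle V,M_yV\rangle$, and $z_y=\operatorname{Re}\langle U,M_yV\rangle$. The two probabilities of outcome $y$ are $a_y+b_y\pm2z_y$. By \eqref{eq:spectral} and Wielandt's inequality for left multiplication by $M_y$, we have $z_y^2\le t^2a_yb_y$. Hence
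\begin{align}
\sqrt{F(\cA(\rho),\cA(\sigma))}&=\sum_y\sqrt{(a_y+b_y)^2-4z_y^2}\\
&\ge\sum_y\sqrt{(1-t^2)(a_y+b_y)^2+t^2(a_y-b_y)^2}\\
&\ge\sqrt{1-t^2+t^2F},
\end{align}
where the last step is the triangle inequality in $\mathbb R^2$. By concavity, the last expression is at least $1-t^2+t^2\sqrt F$. Thus $\eta^\eps_{d_B^2}\le t^2$.

\underline{Achievability:} The states $\operatorname{diag}(1\pm x,1\mp x)/2$ have fidelity $1-x^2$. The channel used for Theorem~\ref{thm:f} changes this to $1-t^2x^2$, which is equality in \eqref{eq:fid}. As $x\to0$, the ratio of the squared Bures distances tends to $t^2$.
\end{IEEEproof}

\section{Applications to Private Quantum Hypothesis Testing}\label{sec:app}

Let distinct states $\rho$ and $\sigma$ have priors $p\in(0,1)$ and $q=1-p$, and fix $\alpha\in(0,pq)$. As in \cite{NW}, let $\mathrm{SC}^\eps_{(\rho,\sigma)}$ be the least $n$ such that $\cA(\rho)^{\otimes n}$ and $\cA(\sigma)^{\otimes n}$ can be distinguished with error at most $\alpha$ for some $\cA\in\cB^\eps$. Let $C(\rho,\sigma)=-\ln\inf_{0<s<1}\Tr[\rho^s\sigma^{1-s}]$ denote the Chernoff exponent.

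\begin{corollary}[Cost of Privacy in Hypothesis Testing]\label{cor:testing}
For every $\eps>0$,
\begin{equation}\label{eq:sc}
\mathrm{SC}^\eps_{(\rho,\sigma)}\ge\max\left\{\frac{\ln(pq/\alpha)}{-\ln\left(1-t^2+t^2F(\rho,\sigma)\right)},\ \frac{1-\alpha(1-\alpha)/(pq)}{t^2d_B^2(\rho,\sigma)}\right\}.
\end{equation}
For every $\cA\in\cB^\eps$, the Stein and Chernoff exponents satisfy
\begin{equation}
D(\cA(\rho)\|\cA(\sigma))\le t^2D(\rho\|\sigma),\qquad C(\cA(\rho),\cA(\sigma))\le t^2C(\rho,\sigma).
\end{equation}
\end{corollary}

\begin{IEEEproof}
For non-orthogonal states, the non-private sample complexity is at least the right-hand side of \eqref{eq:sc} with $t=1$ \cite[Theorem~7]{CDL}. Apply this to $\cA(\rho)$ and $\cA(\sigma)$, and use Theorem~\ref{thm:bures}. The bound on $D$ is Theorem~\ref{thm:f}. The same theorem with $f(x)=1-x^s$ gives
\begin{equation}
\Tr[\cA(\rho)^s\cA(\sigma)^{1-s}]\ge1-t^2+t^2\Tr[\rho^s\sigma^{1-s}]\ge\left(\Tr[\rho^s\sigma^{1-s}]\right)^{t^2},
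\end{equation}
which implies the bound on $C$.
\end{IEEEproof}

\begin{remark}[Comparison with Earlier Bounds]
The bound on the Stein exponent in \cite{NW} has the factor $t$ in place of $t^2$. The second term of \eqref{eq:sc} is the Bures-distance bound anticipated in the concluding section of that paper.
\end{remark}

\section{Three States and Approximate Privacy}\label{sec:limits}

In this section, we show that Theorem~\ref{thm:main} extends neither to three states nor to $\delta>0$.

\subsection{A Divergence of Three States That Need Not Contract}

Let $\zeta=e^{2\pi i/3}$. For states $\rho_0,\rho_1,\rho_2$, define
\begin{equation}
P=\frac13\sum_j\rho_j,\qquad\Gamma=\frac13\sum_j\zeta^j\rho_j,\qquad
\bm R(\rho_0,\rho_1,\rho_2):=\Tr[\Gamma^\dagger P^{-1}\Gamma],
\end{equation}
with the inverse taken on the support. This is the right-logarithmic-derivative Fisher information \cite{YL} at $P$ in the complex direction $\Gamma$. It also equals
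\begin{equation}
\max_X\left\{2\operatorname{Re}\langle X,\Gamma\rangle-\Tr[PXX^\dagger]\right\},
\end{equation}
so it is jointly convex. Data processing follows from this formula and the inequality $\cN^\dagger(XX^\dagger)\ge\cN^\dagger(X)\cN^\dagger(X)^\dagger$. Taking the Hermitian and anti-Hermitian parts of $\Gamma$ shows that $\bm R=0$ exactly when the three states coincide. We define $\eta^\eps_{\bm R}$ as before, with triples in place of pairs.

\begin{theorem}[Privatized Contraction Coefficient for Three States]\label{thm:three}
For every $\eps>0$,
\begin{equation}
\eta^\eps_{\bm R}=\min\{1,4\sinh^2(\eps/2)\}.
\end{equation}
In particular, $\eta^\eps_{\bm R}=1$ if and only if $\eps\ge2\ln\frac{1+\sqrt5}2$. Pure qubit inputs and qutrit outputs suffice to approach the supremum.
\end{theorem}

\begin{IEEEproof}
For $M>0$ with extreme eigenvalues $\ell_-\le\ell_+$, the condition $\ell_+\le e^\eps\ell_-$ is equivalent to
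\begin{equation}\label{eq:sinh}
\frac{(\ell_+-\ell_-)^2}{\ell_+\ell_-}\le4\sinh^2(\eps/2).
\end{equation}

\underline{Converse:} Data processing gives $\eta^\eps_{\bm R}\le1$. Let $r$ be the value of $\bm R$ on the inputs, and put $U=P^{1/2}$ and $V=\Gamma^\dagger P^{-1/2}$. Then
\begin{equation}
\Gamma=UV^\dagger,\qquad\|U\|_2=1,\qquad\|V\|_2^2=r,\qquad\langle V,U\rangle=\Tr[\Gamma]=0.
\end{equation}
For a unit output vector $y$, let $M=\cA^\dagger(\kb yy)$ and $m=\Tr[MP]=\langle y|\cA(P)|y\rangle$. Since $(\ell_+I-M)(M-\ell_-I)\ge0$,
\begin{equation}
\|(M-mI)U\|_2^2\le(\ell_++\ell_-)m-\ell_+\ell_--m^2\le m^2\frac{(\ell_+-\ell_-)^2}{4\ell_+\ell_-}\le m^2\sinh^2(\eps/2).
\end{equation}
Here the second inequality is the arithmetic-geometric mean inequality, and the third is \eqref{eq:sinh}. It follows that
\begin{equation}
|\langle y|\cA(\Gamma)|y\rangle|=|\langle V,(M-mI)U\rangle|\le\sqrt r\,\sinh(\eps/2)\,\langle y|\cA(P)|y\rangle.
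\end{equation}
Thus $B=\cA(P)^{-1/2}\cA(\Gamma)\cA(P)^{-1/2}$ has numerical radius at most $\sqrt r\sinh(\eps/2)$, and its operator norm is at most twice that. The value of $\bm R$ on the outputs is $\Tr[\cA(P)B^\dagger B]\le4r\sinh^2(\eps/2)$.

\underline{Achievability:} The construction is a qubit analogue of the phase-conjugating amplifier \cite{Cav}. Let $g=\min\{1,2\sinh(\eps/2)\}$, and define
\begin{equation}
\cN(X)=\begin{pmatrix}\Tr[X]&gX_{10}\\gX_{01}&\Tr[X]+g^2X_{11}\end{pmatrix}.
\end{equation}
This map is completely positive because, with $K=\kb10+g\kb01$,
\begin{equation}
\cN(X)=KXK^\dagger+\left(X_{00}+(1-g^2)X_{11}\right)\kb00+(1+g^2)X_{11}\kb11.
\end{equation}
For a unit vector $y$ with $|y_1|^2=s$, the operator $\cN^\dagger(\kb yy)$ has trace $2+g^2s$ and determinant $1+g^2s^2$. For this operator, the left-hand side of \eqref{eq:sinh} equals
\begin{equation}
g^2\,\frac{4s(1-s)+g^2s^2}{1+g^2s^2}\le g^2\le4\sinh^2(\eps/2).
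\end{equation}
Hence $\cN(\rho)\le e^\eps\cN(\sigma)$ for all states.

We next make the map trace preserving. Let $\kappa>0$, $E=\operatorname{diag}(1,\sqrt\kappa)$, $k=1/(1-e^{-\eps})$, and $n=1+\kappa(1+k)$. Define the qubit-to-qutrit channel
\begin{equation}
\cA(X)=\frac1n\left[E\cN(X)E\ \oplus\ \kappa\left(k\Tr[X]-g^2X_{11}\right)\right].
\end{equation}
On states, the factor $k-g^2X_{11}$ lies in $[k-1,k]=[e^{-\eps}k,k]$. Both blocks therefore satisfy the privacy inequality, and $\cA\in\cB^\eps$.

Take the input vectors $\sqrt{1-x}\,|0\rangle+\zeta^j\sqrt x\,|1\rangle$ with $0<x<1$. Then $P=\operatorname{diag}(1-x,x)$ and $\Gamma=\sqrt{x(1-x)}\,\kb01$, so $\bm R=x$. On the output side, $\cA(P)$ is diagonal, and
\begin{equation}
\cA(\Gamma)=\frac{g\sqrt{\kappa x(1-x)}}{n}\kb10,\qquad\langle1|\cA(P)|1\rangle=\frac{\kappa(1+g^2x)}n.
\end{equation}
The ratio of the output and input values of $\bm R$ is $g^2(1-x)/[n(1+g^2x)]$. It tends to $g^2$ as $x,\kappa\to0$.
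\end{IEEEproof}

\begin{remark}[Why Two States Differ from Three]
With three states, the dual operator \eqref{eq:W} has four terms, and Theorem~\ref{thm:sep} is false at operator Schmidt rank four. Likewise, Lemma~\ref{lem:schwarz} requires a Hermitian off-diagonal block, whereas $\Gamma$ need not be Hermitian.
\end{remark}

\subsection{Contraction under $(\eps,\delta)$-QLDP Channels}

\begin{remark}[No Universal Contraction for $\delta>0$]
Maximal $f$-divergences can be preserved by irreversible channels \cite{Mat13,HM}, and this known fact rules out an approximate version of Theorem~\ref{thm:main}. Choose distinct pure qubit states $\varphi_0,\varphi_1$ with $T(\varphi_0,\varphi_1)\le\delta$. The channel $\cA(X)=X_{00}\varphi_0+X_{11}\varphi_1$ is $(0,\delta)$-QLDP. On diagonal inputs it has the form $X\mapsto KXK^\dagger$, where $K$ is invertible and has unit columns. It therefore preserves $\Tr[\Delta P^{-1}\Delta]$ for diagonal $\Delta$ and $P$. By \eqref{eq:rep2}, it preserves $\widehat D_f$ on invertible diagonal states. The coefficient of the Belavkin--Staszewski relative entropy thus jumps from $t^2$ at $\delta=0$ to one at every $\delta>0$.
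\end{remark}

\section{Concluding Remarks and Future Directions}\label{sec:end}

We showed that an $\eps$-QLDP channel acts on each pair of states as a post-processed erasure channel. It therefore contracts every convex divergence by a factor that does not depend on the dimension. For the relative entropy, the squared Bures distance, and the Petz and maximal $f$-divergences, the coefficient equals its classical value. For three states, contraction can fail entirely.

We have determined $\eta_*^\eps$ exactly only for $\eps\le\ln2$. For larger $\eps$, we know $1-\eta^\eps_*$ only up to a constant factor, and our constant is very small. It remains open whether $\eta^\eps_*=\tanh(\eps/2)$ for all $\eps$, and what the best constant in Theorem~\ref{thm:sep} is. Another question is to find the least $\eps$ at which some convex divergence of $k$ states has coefficient one. No such $\eps$ exists for $k=2$, and it is at most $2\ln\frac{1+\sqrt5}2$ for $k=3$.

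\begin{thebibliography}{99}
\bibitem{DJW} J.~C. Duchi, M.~I. Jordan, and M.~J. Wainwright, ``Local privacy and statistical minimax rates,'' in \emph{Proc. FOCS}, 2013.
\bibitem{KOV} P.~Kairouz, S.~Oh, and P.~Viswanath, ``Extremal mechanisms for local differential privacy,'' \emph{J. Mach. Learn. Res.}, vol.~17, 2016.
\bibitem{AZ} S.~Asoodeh and H.~Zhang, ``Contraction of locally differentially private mechanisms,'' \emph{IEEE J. Sel. Areas Inf. Theory}, vol.~5, 2024.
\bibitem{Bla} D.~Blackwell, ``Equivalent comparisons of experiments,'' \emph{Ann. Math. Statist.}, vol.~24, 1953.
\bibitem{CKZ} J.~E. Cohen, J.~H.~B. Kemperman, and G.~Zb\u{a}ganu, \emph{Comparisons of Stochastic Matrices}. Birkh\"auser, 1998.
\bibitem{HRF} C.~Hirche, C.~Rouz\'e, and D.~Stilck Fran\c{c}a, ``Quantum differential privacy: An information theory perspective,'' \emph{IEEE Trans. Inf. Theory}, vol.~69, 2023.
\bibitem{NW} T.~Nuradha and M.~M. Wilde, ``Contraction of private quantum channels and private quantum hypothesis testing,'' arXiv:2406.18651, 2024.
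\bibitem{HT} C.~Hirche and M.~Tomamichel, ``Quantum R\'enyi and $f$-divergences from integral representations,'' \emph{Commun. Math. Phys.}, vol.~405, 2024.
\bibitem{CHR} H.-C. Cheng, C.~Hirche, and C.~Rouz\'e, ``Sample complexity of locally differentially private quantum hypothesis testing,'' arXiv:2406.18658, 2024.
\bibitem{NGH} T.~Nuradha, I.~George, and C.~Hirche, ``Non-linear strong data-processing for quantum hockey-stick divergences,'' arXiv:2512.16778, 2025.
\bibitem{DWH} A.~Dasgupta, N.~A. Warsi, and M.~Hayashi, ``Quantum information ordering and differential privacy,'' arXiv preprint, 2025.
\bibitem{Hir} C.~Hirche, ``Quantum Doeblin coefficients: A simple upper bound on contraction coefficients,'' in \emph{Proc. ISIT}, 2024.
\bibitem{GHNW} I.~George, C.~Hirche, T.~Nuradha, and M.~M. Wilde, ``Quantum Doeblin coefficients: Interpretations and applications,'' arXiv:2503.22823, 2025.
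\bibitem{Mat10} K.~Matsumoto, ``A quantum version of randomization criterion,'' arXiv:1012.2650, 2010.
\bibitem{Car} D.~Cariello, ``Schmidt rank constraints in quantum information theory,'' arXiv:2004.04226, 2020.
\bibitem{DDN} G.~De~las Cuevas, T.~Drescher, and T.~Netzer, ``Separability for mixed states with operator Schmidt rank two,'' \emph{Quantum}, vol.~3, 2019.
\bibitem{VM} P.~Vantalon and N.~Macris, ``Separable decompositions of $2\times n$ states with operator Schmidt rank three,'' arXiv:2609.39669, 2026.
\bibitem{HM} F.~Hiai and M.~Mosonyi, ``Different quantum $f$-divergences and the reversibility of quantum operations,'' \emph{Rev. Math. Phys.}, vol.~29, 2017.
\bibitem{LR} A.~Lesniewski and M.~B. Ruskai, ``Monotone Riemannian metrics and relative entropy on noncommutative probability spaces,'' \emph{J. Math. Phys.}, vol.~40, 1999.
\bibitem{vLW} L.~van Luijk and H.~Wilming, ``Sufficiency and Petz recovery for positive maps,'' arXiv:2604.08380, 2026.
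\bibitem{LS} M.~Lewenstein and A.~Sanpera, ``Separability and entanglement of composite quantum systems,'' \emph{Phys. Rev. Lett.}, vol.~80, 1998.
\bibitem{Choi} M.-D. Choi, ``Some assorted inequalities for positive linear maps on $C^*$-algebras,'' \emph{J. Operator Theory}, vol.~4, 1980.
\bibitem{HJ} R.~A. Horn and C.~R. Johnson, \emph{Matrix Analysis}, 2nd ed. Cambridge University Press, 2013.
\bibitem{Wat} J.~Watrous, \emph{The Theory of Quantum Information}. Cambridge University Press, 2018.
\bibitem{CDL} H.-C. Cheng, N.~Datta, N.~Liu, T.~Nuradha, R.~Salzmann, and M.~M. Wilde, ``An invitation to the sample complexity of quantum hypothesis testing,'' arXiv:2403.17868, 2024.
\bibitem{YL} H.~P. Yuen and M.~Lax, ``Multiple-parameter quantum estimation and measurement of nonselfadjoint observables,'' \emph{IEEE Trans. Inf. Theory}, vol.~19, 1973.
\bibitem{Cav} C.~M. Caves, ``Quantum limits on noise in linear amplifiers,'' \emph{Phys. Rev. D}, vol.~26, 1982.
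\bibitem{Mat13} K.~Matsumoto, ``A new quantum version of $f$-divergence,'' arXiv:1311.4722, 2013.
\bibitem{John} F.~John, ``Extremum problems with inequalities as subsidiary conditions,'' in \emph{Studies and Essays Presented to R.~Courant}. Interscience, 1948.
\end{thebibliography}

\appendix

In this appendix, we prove Theorem~\ref{thm:sep}. We first bring the state into a bounded normal form. We then subtract product vectors from its range, as in \cite{LS}, finding them by simultaneous diagonalization of two Hermitian forms. Finally, we use positivity to show that some choice of these vectors carries constant weight.

For a pair of Hermitian operators $a=(a_1,a_2)$ and $e\in\mathbb R^2$, write $a\cdot e=e_1a_1+e_2a_2$. The \emph{numerical range} of $a$ is the compact convex set $\{(\Tr[\tau a_1],\Tr[\tau a_2]):\tau\text{ a state}\}$. For a convex body $K\subset\mathbb R^2$, let $h_K(e)=\max_{x\in K}x\cdot e$ and $K^\circ=\{y:h_K(y)\le1\}$. Call $K$ \emph{round} if it contains the disc of radius $1/\sqrt2$ and lies in the disc of radius $\sqrt2$, both centered at the origin. In that case $K^\circ$ is round, $K^{\circ\circ}=K$, and
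\begin{equation}\label{eq:round}
|e|/\sqrt2\le h_K(e)\le\sqrt2\,|e|.
\end{equation}
By John's theorem \cite{John}, every planar convex body has a round image under an invertible affine map.

\subsection{A Bounded Normal Form}

\begin{lemma}\label{lem:normal}
Let $W$ be an entangled state of operator Schmidt rank at most three, restricted to the supports of its marginals. Then
\begin{equation}
W=(\pi_A\otimes\pi_B)^{1/2}\,V\,(\pi_A\otimes\pi_B)^{1/2},\qquad V=I-a_1\otimes b_1-a_2\otimes b_2,
\end{equation}
where $\pi_A$ and $\pi_B$ are invertible states, $\Tr[\pi_Aa_i]=0$, and $0\le V\le5I$. The numerical ranges of $a$ and $b$ lie in round bodies $K$ and $L=K^\circ$, respectively.
\end{lemma}

\begin{IEEEproof}
Write $W=\sum_{i=1}^3A_i\otimes B_i$, with marginals $W_A$ and $W_B$. Then
\begin{equation}
W-W_A\otimes W_B=\sum_{i=1}^3(A_i-\Tr[A_i]W_A)\otimes(B_i-\Tr[B_i]W_B).
\end{equation}
The three right-hand factors satisfy a linear relation with coefficients $\Tr[A_i]$, which are not all zero. Hence $W=W_A\otimes W_B-A_1'\otimes B_1'-A_2'\otimes B_2'$ with traceless Hermitian $A_i'$ and $B_i'$.

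Put $\pi_B=W_B$, $b_i'=\pi_B^{-1/2}B_i'\pi_B^{-1/2}$, and $W'=(I\otimes\pi_B^{-1/2})W(I\otimes\pi_B^{-1/2})$. If $I,b_1',b_2'$ were linearly dependent, they would commute. Then $W'$ would be block diagonal in their eigenbasis, and $W$ would be separable. So the numerical range of $b'$ has non-empty interior.

Apply an invertible affine map to $b'$ to obtain a pair $b$ whose numerical range $L$ is round. In these coordinates,
\begin{equation}
W'=\pi_A\otimes I-A_1''\otimes b_1-A_2''\otimes b_2,
\end{equation}
where the $A_i''$ are traceless and $\pi_A-W_A$ is a real linear combination of them. In particular, $\Tr[\pi_A]=1$. Evaluating the second factor in a state gives $\pi_A-A''\cdot y\ge0$ for all $y\in L$. Thus $\pi_A\ge0$ and $\pm A_i''\le\sqrt2\,\pi_A$. It follows that a multiple of $\pi_A$ dominates $W_A$, so $\pi_A$ is invertible.

Let $a_i=\pi_A^{-1/2}A_i''\pi_A^{-1/2}$. Then $\Tr[\pi_Aa_i]=0$, and $a\cdot y\le I$ for all $y\in L$. The numerical range of $a$ therefore lies in $K=L^\circ$. Finally, $\|a_i\|,\|b_i\|\le\sqrt2$ gives $V\le5I$.
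\end{IEEEproof}

\subsection{Separable Components from the Interior of the Spectrum}

For $e\ne0$, the spectrum of $a\cdot e$ lies in $[-h_K(-e),h_K(e)]$. On this interval, define
\begin{equation}
\theta_e(s)=\begin{cases}1-s/h_K(e),&s\ge0,\\1+s/h_K(-e),&s<0,\end{cases}
\qquad\Theta_A(e)=\theta_e(a\cdot e).
\end{equation}
Then $0\le\Theta_A(e)\le I$, and $\Theta_A(e)$ depends only on the direction of $e$. Define $\Theta_B(e)$ in the same way from $b$ and $L$.

\begin{lemma}\label{lem:piece}
Let $e\neq0$, and let $\Theta$ be either $\Theta_A(e)\otimes I$ or $I\otimes\Theta_B(e)$. There is a separable $S_0$ with $\frac1{15}V\Theta V\le S_0\le V$.
\end{lemma}

\begin{IEEEproof}
By symmetry it suffices to treat the first case, with $|e|=1$. Let $e'$ be a unit vector orthogonal to $e$.

Consider an eigenvector $\psi$ of $a\cdot e$ whose eigenvalue $s$ has $\theta_e(s)>0$. Choose a point of $K$ that maximizes $x\cdot e$ if $s\ge0$ and minimizes it otherwise. Multiplying this point by $1-\theta_e(s)$ gives a vector $x_s$ with $x_s\cdot e=s$. Since $K$ and $L$ are polar and round, the operator $U_s=I-b\cdot x_s$ satisfies
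\begin{equation}\label{eq:Us}
\theta_e(s)I\le U_s\le3I.
\end{equation}
Because $V=I-(a\cdot e)\otimes(b\cdot e)-(a\cdot e')\otimes(b\cdot e')$, every vector $v$ satisfies
\begin{equation}\label{eq:product}
V(\psi\otimes v)=\psi\otimes U_sv-\big(a\cdot e'-(x_s\cdot e')I\big)\psi\otimes(b\cdot e')v.
\end{equation}
Apply $U_s^{-1/2}$ to an orthonormal eigenbasis of $U_s^{-1/2}(b\cdot e')U_s^{-1/2}$. This gives vectors $v_k$ with $(b\cdot e')v_k=\mu_kU_sv_k$ and $\sum_k\kb{v_k}{v_k}=U_s^{-1}$. By \eqref{eq:product}, each $V(\psi\otimes v_k)$ is a product vector. Hence $V(\kb\psi\psi\otimes U_s^{-1})V$ is separable.

Now sum over an orthonormal eigenbasis of $a\cdot e$, omitting the vectors with $\theta_e(s_\psi)=0$, and put
\begin{equation}
G=\sum_\psi\theta_e(s_\psi)\kb\psi\psi\otimes U_{s_\psi}^{-1}.
\end{equation}
By \eqref{eq:Us}, $\Theta/3\le G\le I$. Thus $S_0=VGV/5$ is separable and satisfies $V\Theta V/15\le S_0\le V^2/5\le V$.
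\end{IEEEproof}

\subsection{One Component Has Constant Weight}

\begin{lemma}\label{lem:bulk}
Let $\eta=15\cdot10^{-12}$. For all states $\tau_A$ and $\tau_B$, there is an $e\neq0$ such that $\Tr[\tau_A\Theta_A(e)]\ge\eta$ or $\Tr[\tau_B\Theta_B(e)]\ge\eta$.
\end{lemma}

\begin{IEEEproof}
Suppose that all these expectations are less than $\eta$, and put $r=\sqrt\eta<4\cdot10^{-6}$. Let the unit vectors $u$ and $v$ purify $\tau_A$ and $\tau_B$, and extend all operators by the identity. Then $\|\Theta_A(g)u\|\le r$ and $\|\Theta_B(g)v\|\le r$ for every $g\ne0$.

\underline{Step 1: No large component lies near a kernel.}
Let $w$ be the image of $u$ under an orthogonal projection, and let $|g|\ge1/2$. By \eqref{eq:round}, $0\le1-\theta_g(s)\le3|s|$. Therefore
\begin{equation}\label{eq:step1}
\|w\|^2=\langle\Theta_A(g)u,w\rangle+\langle u,(I-\Theta_A(g))w\rangle\le r+3\|(a\cdot g)w\|.
\end{equation}
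The same inequality holds with $v$ and $b$ in place of $u$ and $a$.

\underline{Step 2: Splitting $u$.}
Choose a unit vector $e$ with $\langle u,(a\cdot e)u\rangle=0$. Write $u=u_++u_-$, where the two terms lie in the non-negative and negative spectral subspaces of $a\cdot e$. Put
\begin{equation}
y_\pm=\frac{\pm e}{h_K(\pm e)}\in L,\qquad n_\pm=\|u_\pm\|^2,\qquad\eta_\pm=\langle u_\pm,\Theta_A(e)u_\pm\rangle.
\end{equation}
Then $\eta_++\eta_-\le\eta$, and
\begin{equation}\label{eq:edge}
(I-a\cdot y_\pm)u_\pm=\Theta_A(e)u_\pm.
\end{equation}
The choice of $e$ gives $h_K(e)(n_+-\eta_+)=h_K(-e)(n_--\eta_-)$. The two values of $h_K$ differ by a factor of at most two, so $n_\pm\ge(1-\eta)/3\ge1/4$. Define
\begin{equation}
x_\pm=\frac1{n_\pm}\big(\langle u_\pm,a_1u_\pm\rangle,\langle u_\pm,a_2u_\pm\rangle\big)\in K.
\end{equation}
By \eqref{eq:edge} and \eqref{eq:round},
\begin{equation}\label{eq:xy}
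1-4\eta\le x_\pm\cdot y_\pm\le1,\qquad\pm x_\pm\cdot e\ge1/2.
\end{equation}
In particular, $|x_\pm|\ge1/2$. Also $|y_\pm|\ge1/2$ by \eqref{eq:round}.

\underline{Step 3: Using positivity of $V$.}
Fix a sign, and abbreviate $x=x_\pm$, $y=y_\pm$, and $w=u_\pm$. Let $v'$ be the component of $v$ in the non-negative spectral subspace of $b\cdot x$. We show that $v'$ is small.

By \eqref{eq:xy}, $h:=h_L(x)$ lies in $[1-4\eta,1]$. Since $(I-b\cdot x)v'=(1-h)v'+h\Theta_B(x)v'$, we have
\begin{equation}
\langle v',(I-b\cdot x)v'\rangle\le5\eta,\qquad\|(I-b\cdot x)v'\|\le2r.
\end{equation}
Let $\xi=w\otimes v'$. The definition of $x$ gives $\langle\xi,V\xi\rangle=\|w\|^2\langle v',(I-b\cdot x)v'\rangle\le5\eta$. Because $0\le V\le5I$, it follows that $\|V\xi\|\le5r$. From \eqref{eq:edge} and $\|(b\cdot x)v'\|\le1$, we also obtain
\begin{equation}
\big\|\big(I-(a\cdot y)\otimes(b\cdot x)\big)\xi\big\|\le3r.
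\end{equation}
With $x^\perp=(-x_2,x_1)$, direct expansion gives the identity
\begin{equation}
(x\cdot y)(I-V)=(a\cdot y)\otimes(b\cdot x)+(a\cdot x^\perp)\otimes(b\cdot y^\perp).
\end{equation}
Applying it to $\xi$ yields
\begin{equation}
\|(a\cdot x^\perp)w\|\,\|(b\cdot y^\perp)v'\|\le4\eta+3r+5r\le9r.
\end{equation}
By \eqref{eq:step1}, the first factor is at least $(1/4-r)/3\ge1/15$. The second factor is therefore at most $135r$. Applying \eqref{eq:step1} to $v'$ now gives $\|v'\|^2\le406r$.

\underline{Step 4: The contradiction.}
Let $m=h_L(-x)$. By \eqref{eq:round}, $m\le2$ and $h/m\le2$. The operator $I+b\cdot x/m$ agrees with $\Theta_B(x)$ on $v-v'$, and it has norm at most three on the spectral subspace containing $v'$. Restoring the signs, we obtain
\begin{equation}
\|(I+b\cdot x_\pm/m_\pm)v\|\le r+3\sqrt{406r}\le62\sqrt r.
\end{equation}
Thus $g=x_+/m_+-x_-/m_-$ satisfies $\|(b\cdot g)v\|\le124\sqrt r$. By \eqref{eq:xy}, $|g|\ge g\cdot e\ge1/2$. Applying \eqref{eq:step1} to $v$ itself gives $1\le r+372\sqrt r<3/4$, which is a contradiction.
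\end{IEEEproof}

\subsection{Proof of Theorem~\ref{thm:sep}}

We may assume that $W$ is an entangled state, and we take the normal form of Lemma~\ref{lem:normal}. The maps $Y\mapsto\Tr_B[(I\otimes\pi_B)Y]$ and $Y\mapsto\Tr_A[(\pi_A\otimes I)Y]$ are unital and completely positive. They send $V$ to $V_A:=I-\sum_i\Tr[\pi_Bb_i]a_i$ and to $I$, respectively. Apply the Schwarz inequality for these maps to $(\Theta_A(e)^{1/2}\otimes I)V$ and $(I\otimes\Theta_B(e)^{1/2})V$. This gives
\begin{align}
\Tr[(\pi_A\otimes\pi_B)V(\Theta_A(e)\otimes I)V]&\ge\Tr[V_A\pi_AV_A\,\Theta_A(e)],\label{eq:fin1}\\
\Tr[(\pi_A\otimes\pi_B)V(I\otimes\Theta_B(e))V]&\ge\Tr[\pi_B\Theta_B(e)].\label{eq:fin2}
\end{align}
Moreover, $\Tr[V_A\pi_AV_A]\ge(\Tr[\pi_AV_A])^2=1$.

Apply Lemma~\ref{lem:bulk} with $\tau_A=V_A\pi_AV_A/\Tr[V_A\pi_AV_A]$ and $\tau_B=\pi_B$. For some $e$, the right-hand side of \eqref{eq:fin1} or of \eqref{eq:fin2} is at least $\eta$. Let $S_0$ be the corresponding operator from Lemma~\ref{lem:piece}, and set
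\begin{equation}
S=(\pi_A\otimes\pi_B)^{1/2}S_0(\pi_A\otimes\pi_B)^{1/2}.
\end{equation}
Then $S$ is separable, $S\le W$, and $\Tr[S]\ge\eta/15=10^{-12}$. \hfill\IEEEQED

\end{document}
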